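# LINEAR PROGRAMMING DISCRIMINATION OF TWO LINEARLY INSEPARABLE SETS WITH RANDOM STABLE WEIGHTS

Claude

*Autonomous unpublished manuscript*

The linear program of Bennett and Mangasarian for discriminating between two disjoint finite sets in $R^n$ always has a nonzero solution. It may also have the null solution, however, and one outlier can make all of its solutions misclassify nearly a whole set. We keep its constraints and replace its costs by normalized positive stable random variables of index $0<\alpha<1$, drawn independently of the data. With probability one, no solution of the new program is null. At any fixed confidence level, every solution minimizes the nonconvex average of the $\alpha$th powers of the violations to within a factor $O(n^{1-\alpha})$, whatever the number and position of the points. For integer data of known magnitude and suitably small $\alpha$, the misclassification error is then within a factor $O(n)$ of the least possible. For large $n$, with at least a constant multiple of $n$ points, no distribution of positive weights independent of the data improves the order of either factor.

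KEY WORDS: Linear Programming, Pattern Recognition, Null Solution, Stable Distributions

## 1 INTRODUCTION

Let $\mathcal A$ and $\mathcal B$ be nonempty disjoint point sets in $R^n$, listed, with repetitions allowed, as the rows of an $m\times n$ matrix $A$ and a $k\times n$ matrix $B$. A pair $(w,\gamma)$, which for $w\ne0$ defines the plane $wx=\gamma$, has the *violations*

$$y=(-Aw+e\gamma+e)_+,\qquad z=(Bw-e\gamma+e)_+ . \tag{1.1}$$

We judge the pair by its misclassification error

$$\mathrm{err}(w,\gamma)=\frac1m\#\{i\mid A_iw\le\gamma\}+\frac1k\#\{j\mid B_jw\ge\gamma\} \tag{1.2}$$

and by the averages

$$F_\alpha(w,\gamma)=\frac1m\sum_{i=1}^m y_i^\alpha+\frac1k\sum_{j=1}^k z_j^\alpha,\qquad 0<\alpha\le1. \tag{1.3}$$

Their infima are denoted by $\mathrm{err}^*$ and $F_\alpha^*$. A misclassified point has violation at least 1, so $\mathrm{err}\le F_\alpha$. Lowering $\alpha$ reduces the influence of distant points, at the price of convexity.

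Bennett and Mangasarian[4] minimize $F_1$ by one linear program. Their main result (Theorems 2.5 and 2.6 there) is that $w=0$ is optimal exactly when the two sets have the same mean, and that a nonzero optimal $w$ exists even then. Two difficulties remain. The null solution may still be the one returned, and a nonzero solution may be very poor. We therefore look for a single linear program with the same constraints, and with costs drawn without looking at the points, that has the following properties for a given $0<\alpha<1$.

(i) For linearly separable sets, every solution is a strictly separating plane.

(ii) With probability one, **every** solution has $w\neq0$, even when the means coincide.

(iii) With probability at least $1-\delta$, every solution satisfies $F_\alpha\le Cn^{1-\alpha}F_\alpha^*$, where $C$ depends only on $\delta$.

(iv) If the data are integers of absolute value at most $U$, and $\alpha$ is small enough in terms of $n$ and $U$, then with the same probability every solution satisfies $\mathrm{err}\le Cn\,\mathrm{err}^*$.

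Normalized stable weights give all four properties. At $\alpha=1$ these weights become $1/m$ and $1/k$, so the program of [4] is the endpoint of our family.

The programs with fixed weights, including that of Smith[14], have property (i) but none of the others. Rifkin, Pontil and Verri[13] characterized the null solution of the support vector machine and showed that one added point can always produce it. Changing the convex loss does not give (iv) either. Ben-David, Loker, Srebro and Sridharan[3] proved that every fixed convex loss can lose a factor proportional to the ratio of the radius of the data to the margin, even in low dimension; see also Long and Servedio[11]. Talwar[15] obtains much better guarantees for the hinge loss, but under margin and density conditions on the data. To our knowledge, factors depending on the dimension alone have not been obtained before for one convex program with positive weights independent of the data.

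Methods that solve many subproblems do achieve such factors for the number of errors. Repeated removal of infeasible subsystems gives $O(n)$ by Helly's theorem[2,1]. Repeated random sampling, as in Kearns and Li[9] and, for equations, Berman and Karpinski[5], saves a further logarithm. We do not improve on that ratio for unrestricted algorithms. Our results determine the order of what one weighted linear program can achieve.

Several ingredients are borrowed. Random weighting of an objective is the device of the weighted bootstrap[12], and normalized stable weights go back to Kingman[10]. Stable variables are used to represent sums of powers in the sketches of Indyk[8] and in oblivious embeddings of subspaces of $\ell_p$, $1\le p<2$; see Wang and Woodruff[18] and their references. Our main tool is a new estimate for a stable vector conditioned to lie in a cone. It comes from an inequality that resembles the nonlocal Li–Yau inequalities of Weber and Zacher[19], and is proved by integrating by parts in the sizes of jumps, a method due to Bismut[6].

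Section 2 introduces the program and proves (ii) in Theorem 2.2, (iii) in Theorem 2.6 and (iv) in Corollary 2.7. Section 3 compares it with all other weightings. Example 3.1 shows that fixed weights lose a factor of order $m^{1-\alpha}$, and Theorem 3.2 shows that the orders in (iii) and (iv) are optimal.

Our notation follows [4]. The vector $x_+$ has components $\max\{x_i,0\}$, $e$ is a vector of ones, $A_i$ is a row of $A$, a prime denotes transposition, and scalar products are written by juxtaposition. Probability and expectation are $\mathbf P$ and $\mathbf E$. The class of continuously differentiable functions with compact support is $C_c^1$.

## 2 A RANDOMLY WEIGHTED LINEAR PROGRAMMING SEPARATION

For positive vectors $p\in R^m$ and $q\in R^k$ consider

$$\min_{w,\gamma,y,z}\{py+qz\mid Aw-e\gamma+y\ge e,\ -Bw+e\gamma+z\ge e,\ y\ge0,\ z\ge0\}. \tag{2.1}$$

This program is feasible and bounded below, hence solvable. Every solution satisfies (1.1), so we also call $(w,\gamma)$ a solution. If the sets are linearly separable, the minimum is zero and every solution separates them strictly. Thus property (i) holds for all positive weights.

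DEFINITION 2.1. **(Stable weights)** *Let $0<\alpha\le1$. A positive random variable $S_0$ is $\alpha$-stable if $\mathbf E\exp(-\lambda S_0)=\exp(-\lambda^\alpha)$ for all $\lambda\ge0$. Let $N=m+k$ and let $S=(S_1,\dots,S_N)$ consist of independent $\alpha$-stable variables. The $\alpha$-stable weights are*

$$p_i=\frac{S_i}{S_1+\dots+S_m},\qquad q_j=\frac{S_{m+j}}{S_{m+1}+\dots+S_N}. \tag{2.2}$$

For $\alpha=1$ we have $S_i=1$. For $\alpha<1$ the law exists and has a density on $(0,\infty)$; see Feller[7], Section XIII.6. Comparison of Laplace transforms shows that, for $a\ge0$,

$$aS\ \text{ has the law of }\ \Big(\sum_i a_i^\alpha\Big)^{1/\alpha}S_0. \tag{2.3}$$

We shall also use the bounds

$$\mathbf P(S_1^\alpha>t)\le 2/t,\qquad \mathbf P(S_1^\alpha>tS_2^\alpha)\le2/t\qquad(t>0). \tag{2.4}$$

Indeed, $(1-\exp(-1))\mathbf P(S_1^\alpha>t)\le\mathbf E[1-\exp(-t^{-1/\alpha}S_1)]\le1/t$, so the first probability is at most $1.6/t$. For the second, condition on $S_2$ and use

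$$\mathbf ES_2^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty\lambda^{\alpha-1}\exp(-\lambda^\alpha)\,d\lambda=\frac1{\Gamma(1+\alpha)}<1.13 .$$

We first dispose of the null solution.

THEOREM 2.2. **(Absence of the null solution)** *Let $\mathcal A$ and $\mathcal B$ be disjoint and let $0<\alpha<1$. With probability one, no solution of (2.1) with the weights (2.2) has $w=0$, and all solutions have the same violations $(y,z)$.*

Proof. The law of $(p,q)$ is absolutely continuous on the product $\Sigma$ of two unit simplices. Hence an affine function that does not vanish identically on $\Sigma$ is almost surely nonzero. Since $A_1\ne B_1$, we have $pA\ne qB$ almost surely.

Near a point $(w,\gamma)$ whose violations are all positive, the objective equals $2+(qB-pA)w$. When $pA\neq qB$, no such point is optimal. In particular $(0,0)$ is not optimal, and the minimum is less than 2. At $w=0$ the objective is $(1+\gamma)_++(1-\gamma)_+\ge2$, which proves the first assertion.

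Let $Y$ be the projection of the feasible region of (2.1) on the $(y,z)$-space. It is a fixed polyhedron in the nonnegative orthant, and the minimizers of $py+qz$ form a bounded face of it. If this face is not a point, it contains distinct vertices $(y^1,z^1)$ and $(y^2,z^2)$ of $Y$, and

$$p(y^1-y^2)+q(z^1-z^2)=0.$$

There are finitely many pairs of vertices, so outside an event of probability zero the left side must vanish identically on $\Sigma$. This means that $y^1-y^2=ae$ and $z^1-z^2=-ae$ for a scalar $a\ne0$. The midpoint of the two vertices is then optimal and has all components positive, which was excluded above. ∎

The idea behind property (iii) is (2.3): for a fixed plane, a stable combination of the violations is a random multiple of $F_\alpha^{1/\alpha}$. The difficulty is that the optimal plane depends on the weights, and is chosen to make this combination small. We shall see that, after a perturbation, the event that a given plane is chosen is a cone described by $O(n)$ linear forms in $S$. The next two lemmas limit the effect of conditioning on such an event, however unlikely it is.

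LEMMA 2.3. *Let $0<\alpha<1$ and $\kappa=5/(4(1-\alpha))$. Let $M\in R^{D\times N}$ have rank $D$. Suppose its row space contains a strictly positive vector and a vector $\ell\ge0$ with $\sum_i\ell_i^\alpha=1$. Put $X=MS$ and $V=\ell S$. Then for every nonnegative $H\in C_c^1(R^D)$ and every $\lambda>0$,*

$$\mathbf E[X\nabla H(X)]\le\alpha\,\mathbf E\big[H(X)(\kappa D+\lambda V-\lambda^\alpha)\big]. \tag{2.5}$$

Proof. Since $\ell$ lies in the row space, $V$ is a linear function of $X$, which we write $V(X)$.

*Step 1: auxiliary functions.* For $s\ge0$ define

$$\varphi(s)=\alpha\int_1^\infty \exp(-sh)h^{-1-\alpha}dh,\qquad \chi(s)=\alpha\int_0^1\exp(-sh)h^{-\alpha}dh,\qquad \omega=\varphi+\chi .$$

Let a dot denote $s\,d/ds$, with value zero at $s=0$. Integration by parts gives

$$\dot\varphi=\alpha(\varphi-\exp(-s)),\qquad \dot\omega=\varphi-(1-\alpha)\omega. \tag{2.6}$$

The function $\omega$ is positive and decreasing, and $\chi\le\alpha/(1-\alpha)$. Hence

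$$0\le-\dot\omega=(1-\alpha)\chi-\alpha\varphi\le\min\{\alpha,\omega\},$$

and therefore

$$\frac{(2\omega+\dot\omega)^2}{4\omega}-\varphi-\dot\varphi=\alpha(\chi+\exp(-s))+\frac{\dot\omega^2}{4\omega}\le\frac{\alpha}{1-\alpha}+\frac\alpha4\le\alpha\kappa. \tag{2.7}$$

Also, as $s\downarrow0$,

$$1-\varphi(s)=\alpha s^\alpha\int_s^\infty(1-\exp(-h))h^{-1-\alpha}dh\sim\Gamma(1-\alpha)s^\alpha. \tag{2.8}$$

*Step 2: approximation by finite sums.* For an integer $L\ge2$ define $\varepsilon$ by $L\Gamma(1-\alpha)\varepsilon^\alpha=1$. Since $\alpha<1$, $L\varepsilon\to0$ as $L\to\infty$. For $a=(i,j)$ with $1\le i\le N$ and $1\le j\le L$, let the $t_a$ be independent with density $\alpha\varepsilon^\alpha t^{-1-\alpha}$ on $[\varepsilon,\infty)$. With $M^i$ the $i$th column of $M$, put

$$u_a=t_aM^i,\qquad X_L=\sum_a u_a,\qquad s_a=\lambda\ell_it_a .$$

The Laplace transform of $\sum_jt_{(i,j)}$ at $s$ is $\varphi(s\varepsilon)^L$, which tends to $\exp(-s^\alpha)$ by (2.8). Thus $X_L$ converges in law to $X$. This remains true if one variable $t_{(i,1)}$ is frozen at $\varepsilon$.

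*Step 3: a vector field.* Write $\varphi_a=\varphi(s_a)$, and similarly for $\omega,\dot\varphi,\dot\omega$. Define

$$Q=\sum_a\omega_au_au_a',\qquad b=\sum_a\varphi_au_a,$$

$$\rho_a=u_a'Q^{-1}b,\qquad \pi_a=\omega_au_a'Q^{-1}u_a,\qquad \eta_a=1-\varphi_a+\omega_a\rho_a .$$

The matrix $Q$ is positive definite because $M$ has rank $D$. The definitions give

$$0\le\pi_a\le1,\quad \sum_a\pi_a=D,\quad \sum_a\eta_au_a=X_L,\quad \sum_a\varphi_a\rho_a=b'Q^{-1}b=\sum_a\omega_a\rho_a^2. \tag{2.9}$$

Let $\partial_a=t_a\,\partial/\partial t_a$. Then $\partial_au_a=u_a$, $\partial_ab=(\varphi_a+\dot\varphi_a)u_a$ and $\partial_aQ=(2\omega_a+\dot\omega_a)u_au_a'$. Consequently

$$\partial_a\eta_a=-\dot\varphi_a+(\omega_a+\dot\omega_a)\rho_a+(\varphi_a+\dot\varphi_a)\pi_a-(2\omega_a+\dot\omega_a)\pi_a\rho_a ,$$

and by (2.6)

$$\alpha\eta_a-\partial_a\eta_a=\alpha(1-\exp(-s_a))-\varphi_a\rho_a+(2\omega_a+\dot\omega_a)\pi_a\rho_a-(\varphi_a+\dot\varphi_a)\pi_a .$$

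Sum over $a$ and use (2.9) to replace $\sum\varphi_a\rho_a$ by $\sum\omega_a\rho_a^2$. Completing the square gives

$$-\omega_a\rho_a^2+(2\omega_a+\dot\omega_a)\pi_a\rho_a\le\pi_a^2\frac{(2\omega_a+\dot\omega_a)^2}{4\omega_a}\le\pi_a\frac{(2\omega_a+\dot\omega_a)^2}{4\omega_a}.$$

Since $\sum_a(1-\exp(-s_a))\le\sum_as_a=\lambda V(X_L)$, inequality (2.7) now yields

$$\sum_a(\alpha\eta_a-\partial_a\eta_a)\le\alpha\lambda V(X_L)+\alpha\kappa D. \tag{2.10}$$

*Step 4: integration by parts.* If $g$ is continuously differentiable on $[\varepsilon,\infty)$ and has bounded support, then

$$\mathbf E[t_a\,(dg/dt)(t_a)]=\alpha\mathbf Eg(t_a)-\alpha g(\varepsilon).$$

The row space of $M$ contains a strictly positive vector. Hence $\sum_at_a$ is bounded, uniformly in $L$, whenever $X_L$ lies in the support of $H$. We may therefore apply the identity to $H(X_L)\eta_a$ as a function of $t_a$. By (2.9), $\sum_a\eta_a\partial_aH(X_L)=X_L\nabla H(X_L)$, so

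$$\mathbf E[X_L\nabla H(X_L)]=\mathbf E\Big[H(X_L)\sum_a(\alpha\eta_a-\partial_a\eta_a)\Big]-\alpha\sum_{i=1}^NL\,\mathbf E_i[H(X_L)\eta_{(i,1)}]. \tag{2.11}$$

Here $\mathbf E_i$ is expectation with $t_{(i,1)}$ frozen at $\varepsilon$, and we have used symmetry in $j$.

It remains to find the limit of the last sum. By (2.8), $L(1-\varphi(\lambda\ell_i\varepsilon))\to(\lambda\ell_i)^\alpha$. So the part $1-\varphi_a$ of $\eta_a$ contributes $\lambda^\alpha\mathbf EH(X)$ in the limit.

For the part $\omega_a\rho_a$, let $\tau=\min_i\max_{j\ge2}t_{(i,j)}$. When $X_L$ lies in the support of $H$, the vector $b$ is bounded and all $\omega_a$ are bounded above and away from zero, uniformly in $L$. The least eigenvalue of $Q$ is then at least a constant times $\tau^2$. With $t_a=\varepsilon$, it follows that $|\omega_a\rho_a|$ is at most a constant times $\varepsilon\tau^{-2}$. Moreover

$$\mathbf P(\tau\le s)\le N\exp(-(L-1)\varepsilon^\alpha s^{-\alpha})\le N\exp\Big(-\frac{s^{-\alpha}}{2\Gamma(1-\alpha)}\Big),$$

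so $\mathbf E\tau^{-2}$ is bounded in $L$. This part therefore contributes $O(L\varepsilon)$, which tends to zero.

Insert (2.10) in (2.11) and let $L\to\infty$. The remaining integrands are bounded continuous functions of $X_L$, and (2.5) follows. ∎

Put $\sigma_\alpha=\alpha^{-\alpha}(1-\alpha)^{-2(1-\alpha)}$. Since $t^{-t}<1.45$ for $t>0$, we have $\sigma_\alpha<3.1$.

LEMMA 2.4. *Under the assumptions of Lemma 2.3, let $K\subset R^D$ be a Borel set with $tK=K$ for all $t>0$. Then for $r\ge1$,*

$$\mathbf P\Big(X\in K,\ V^{-\alpha}\ge\sigma_\alpha\big(\tfrac52D+2r\big)^{1-\alpha}\Big)\le\exp(-r)\,\mathbf P(X\in K). \tag{2.12}$$

Proof. In this proof primes denote derivatives. Take nonnegative $\Psi\in C_c^1(R^D)$ and $f\in C_c^1(0,\infty)$. Apply (2.5) to $H(x)=\Psi(x/V(x))f(V(x))$, extended by zero where $V(x)\le0$. The first factor is constant along rays, so

$$\mathbf E\Big[\Psi(X/V)\big(Vf'(V)-\alpha f(V)(\kappa D+\lambda V-\lambda^\alpha)\big)\Big]\le0 .$$

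The left side is the integral of $\Psi$ against a finite signed measure. As $\Psi$ is arbitrary, this measure is nonpositive. We may thus replace $\Psi(X/V)$ by the indicator $I$ of the event $X/V\in K$, which is the event $X\in K$.

Next we let $\lambda$ depend on $V$. Split $f$ by a smooth partition of unity into finitely many nonnegative pieces supported on short intervals. For a piece supported near $v$ use $\lambda=(\alpha/v)^{1/(1-\alpha)}$, and add the resulting inequalities. As the intervals shrink, uniform continuity gives

$$\mathbf E[I\,Vf'(V)]\le\alpha\,\mathbf E\Big[I\,f(V)\big(\kappa D-(1-\alpha)(\alpha/V)^{\alpha/(1-\alpha)}\big)\Big].$$

In terms of the variable $J=(1-\alpha)^2(\alpha/V)^{\alpha/(1-\alpha)}$, this says that

$$\mathbf E\Big[I\big((J-\tfrac54D)g(J)-Jg'(J)\big)\Big]\le0 \tag{2.13}$$

for every nonnegative $g\in C_c^1(0,\infty)$.

Let $\zeta$ be smooth and nondecreasing, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. For $0<h<1$ take $g(j)=\exp(j/2)\,\zeta(j/h)\,(1-\zeta(hj))$. Then $jg'(j)$ is at most $jg(j)/2$ plus a term that is bounded uniformly in $h$ and supported on $[h,2h]$. With $Z=J/2-5D/4$, inequality (2.13) gives $\limsup_{h\to0}\mathbf E[IZg(J)]\le0$. The integrands are uniformly bounded below, so Fatou's lemma yields

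$$\mathbf E[I\,Z\exp(Z)]\le0.$$

We always have $Z\exp(Z)\ge-1$, and $Z\exp(Z)\ge\exp(r)$ when $Z\ge r$. Hence $\exp(r)\mathbf P(X\in K,\ Z\ge r)\le\mathbf P(X\in K)$. This is (2.12), because $V^{-\alpha}=\sigma_\alpha J^{1-\alpha}$. ∎

We return to the linear program. From here to the end of the section write $x=(w,\gamma)$, and let $G$ be the $N\times(n+1)$ matrix with rows $(-A_i,1)$ and $(B_j,-1)$. The violations of $x$ form the vector $v(x)=(e+Gx)_+$. For $v\ge0$ put

$$\Phi(v)=\frac1m\sum_{i\le m}v_i^\alpha+\frac1k\sum_{i>m}v_i^\alpha,$$

so that $F_\alpha(x)=\Phi(v(x))$. Define

$$c_i=\begin{cases}m^{-1/\alpha}S_i,&i\le m,\\ k^{-1/\alpha}S_i,&i>m,\end{cases}\qquad T_A=\sum_{i\le m}c_i,\qquad T_B=\sum_{i>m}c_i. \tag{2.14}$$

By (2.3), $T_A$ and $T_B$ are independent $\alpha$-stable variables. The cost vector $\theta=(p,q)$ has components $c_i/T_A$ for $i\le m$ and $c_i/T_B$ for $i>m$.

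LEMMA 2.5. *Let $0<\alpha<1$, $r\ge1$ and $\Lambda=\sigma_\alpha(8n+15+2r)^{1-\alpha}$. With probability at least $1-\exp(-r)$, every solution $\bar x$ of (2.1) with the weights (2.2) satisfies*

$$F_\alpha(\bar x)\le\Lambda\,(c\,v(\bar x))^\alpha. \tag{2.15}$$

Proof. We first remove degeneracy. Call $\beta\in R^N$ generic if, for every $x$, at most $n+1$ components of $\beta+Gx$ vanish. The other $\beta$ lie in finitely many proper subspaces. Fix a generic $\beta$, put $v^\beta(x)=(\beta+Gx)_+$, and let $x^\beta$ be the minimizer of $\theta v^\beta(x)$ of least Euclidean norm. The set of minimizers is the projection of a face of a fixed polyhedron, so $x^\beta$ takes finitely many values as $\theta$ varies.

Fix one such value $x$. Let $I_0$ and $I_+$ index the zero and the positive components of $\beta+Gx$, and put

$$g_A=\sum_{i\in I_+,\,i\le m}c_iG_i,\qquad g_B=\sum_{i\in I_+,\,i>m}c_iG_i .$$

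For small $\xi$, the difference $\theta v^\beta(x+\xi)-\theta v^\beta(x)$ equals

$$\Delta(\xi)=\Big(\frac{g_A}{T_A}+\frac{g_B}{T_B}\Big)\xi+\sum_{i\in I_0}\theta_i(G_i\xi)_+ .$$

By convexity, $x^\beta=x$ if and only if $\Delta(\xi)\ge0$ for all $\xi$, and $x\xi\ge0$ whenever $\Delta(\xi)=0$. This condition is semialgebraic and is unchanged when $S$ is multiplied by a positive scalar. It involves $S$ only through the linear forms $T_A$, $T_B$, the $2(n+1)$ components of $g_A$ and $g_B$, and the at most $n+1$ forms $c_i$ with $i\in I_0$.

Suppose that $\Phi(v^\beta(x))>0$, and adjoin the further form

$$V=\ell S=\frac{c\,v^\beta(x)}{\Phi(v^\beta(x))^{1/\alpha}} .$$

Here $\ell\geq 0$ and $\sum_i\ell_i^\alpha=1$. Let the rows of $M$ be a basis of the span of all these forms. Then $D\le3n+6$, and the form $T_A+T_B$ has strictly positive coefficients. The event $x^\beta=x$ can be written $MS\in K$ with $K$ as in Lemma 2.4. Since $\frac52D\le8n+15$, that lemma gives

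$$\mathbf P\big(x^\beta=x,\ \Phi(v^\beta(x))>\Lambda(c\,v^\beta(x))^\alpha\big)\le\exp(-r)\,\mathbf P(x^\beta=x).$$

This holds trivially when $\Phi(v^\beta(x))=0$. Summing over $x$, we obtain

$$\mathbf P\big(\Phi(v^\beta(x^\beta))>\Lambda(c\,v^\beta(x^\beta))^\alpha\big)\le\exp(-r). \tag{2.16}$$

Now let $\beta\to e$ along a generic sequence. We have $\|v^\beta(x)-v(x)\|_\infty\le\|\beta-e\|_\infty$ for all $x$. Hence $v(x^\beta)$ is a minimizing sequence for $\theta v$ on the polyhedron $Y$ in the proof of Theorem 2.2. It is bounded because $\theta>0$. By that theorem the minimizer $\bar v$ is almost surely unique, and then both $v(x^\beta)$ and $v^\beta(x^\beta)$ tend to $\bar v$. If $\Phi(\bar v)>\Lambda(c\bar v)^\alpha$, the event in (2.16) therefore occurs for all but finitely many terms of the sequence. Fatou's lemma completes the proof. ∎

We can now establish our main result.

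THEOREM 2.6. **(Near-optimality of every solution)** *Let $\mathcal A$ and $\mathcal B$ be disjoint, and let $0<\alpha<1$ and $0<\delta<1$. With probability at least $1-\delta$, every solution $(\bar w,\bar\gamma)$ of (2.1) with the weights (2.2) has $\bar w\ne0$ and satisfies*

$$\mathrm{err}(\bar w,\bar\gamma)\le F_\alpha(\bar w,\bar\gamma)\le\frac{200}{\delta^2}\Big(8n+18+2\ln\frac1\delta\Big)^{1-\alpha}F_\alpha^*. \tag{2.17}$$

Proof. Theorem 2.2 gives $\bar w\neq0$ almost surely. Fix any $x\in R^{n+1}$, and let $T_{\max}$ and $T_{\min}$ be the larger and the smaller of $T_A$ and $T_B$. Every solution $\bar x$ satisfies

$$c\,v(\bar x)\le T_{\max}\,\theta v(\bar x)\le T_{\max}\,\theta v(x)\le\frac{T_{\max}}{T_{\min}}\,c\,v(x).$$

By (2.3), $(c\,v(x))^\alpha$ has the law of $F_\alpha(x)S_0^\alpha$. Take $t=8/\delta$. By (2.4), each of the three events

$$T_A^\alpha>tT_B^\alpha,\qquad T_B^\alpha>tT_A^\alpha,\qquad (c\,v(x))^\alpha>tF_\alpha(x)$$

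has probability at most $\delta/4$. Apply Lemma 2.5 with $r=\ln(4/\delta)$. With probability at least $1-\delta$, every solution then satisfies $F_\alpha(\bar x)\le\Lambda t^2F_\alpha(x)$. Since $64\sigma_\alpha<200$ and $15+2\ln4<18$, the number $\Lambda t^2$ is at most the factor in (2.17).

Finally, let $F_\alpha(x)$ decrease to $F^*_\alpha$ along a sequence. The events on which every solution satisfies $F_\alpha(\bar x)\le\Lambda t^2F_\alpha(x)$ decrease, so their intersection also has probability at least $1-\delta$. ∎

For small $\alpha$, the right side of (2.17) essentially counts points. Let $F_0$ be defined by (1.3) with each nonzero violation counted as 1 and each zero violation as 0.

COROLLARY 2.7. **(Misclassification error)** *Let $W\ge4$ and $0<\alpha\le1/\log_2W$. Let $\nu$ be the least value of $F_0$ over all $(w,\gamma)$ whose violations are at most $W$. With probability at least $1-\delta$, every solution of (2.1) with the weights (2.2) satisfies*

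$$\mathrm{err}(\bar w,\bar\gamma)\le\frac{400}{\delta^2}\Big(8n+18+2\ln\frac1\delta\Big)\nu. \tag{2.18}$$

*If $A$ and $B$ have integer entries of absolute value at most $U$, where $U\geq1$, and $W=((n+1)U)^{n+3}$, then $\nu=\mathrm{err}^*$.*

Proof. We have $F_\alpha^*\le W^\alpha\nu\le2\nu$, so (2.18) follows from (2.17).

Clearly $\nu\ge\mathrm{err}^*$. For the converse, let $I$ index the points classified correctly by a pair of least error. Scaling that pair shows that the system $G_ix\le-1$, $i\in I$, is solvable. Apply Cramer's rule to a maximal nonsingular submatrix of the equations of a minimal face, setting the other variables to zero. This gives a solution with $\|x\|_\infty\le((n+1)U)^{n+1}$. Its violations vanish on $I$ and are at most $1+((n+1)U)^{n+2}\le W$ elsewhere. ∎

Thus the bound $W$, which enters the guarantee for a fixed convex loss as a factor[3], enters here only through the choice of $\alpha$.

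EXAMPLE 2.8. **(Exclusive-Or)** Let

$$A=\begin{bmatrix}0&0\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&1\end{bmatrix}.$$

The four components of $e+Gx$ sum to 4 and are otherwise arbitrary. With the equal weights of [4], every nonnegative division of this total is optimal, including those given by $w=0$. With the weights (2.2) and $\alpha<1$, the smallest of the four weights is almost surely unique. The only solution puts violation 4 on the corresponding point and 0 on the others. It misclassifies exactly one point, which is the least possible.

REMARK 2.9. To measure totals instead of class averages, delete the factors $1/m$ and $1/k$ from (1.2) and (1.3), and use the costs $\theta=c=S$. These costs have a density on the orthant, so the optimal violations are again almost surely unique. The proofs of Lemma 2.5 and Theorem 2.6 apply with the divisions by $T_A$ and $T_B$ omitted, and (2.17) and (2.18) hold for the totals. The exclusion of $w=0$, however, uses the normalization (2.2).

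## 3 WORST-CASE COMPARISONS

We now compare (2.2) with other choices of weights in (2.1). The first example shows that randomness is needed.

EXAMPLE 3.1. **(Fixed weights)** Let $m\ge2$ and $n=1$. Fix any positive $p$ and $q$, numbered so that $p_1$ is the largest component of $p$. Take

$$A_1=-m,\qquad A_2=\dots=A_m=1,\qquad B=0 .$$

The pair $(w,\gamma)=(2,1)$ has a single nonzero violation, equal to $2m+2$. Hence $\mathrm{err}^*\le1/m$ and $F_\alpha^*\le3m^{\alpha-1}$.

A pair with error below $1-1/m$ must have $w>\gamma>0$. Decreasing its $w$ by a small $t>0$ changes the objective by at most $t(\sum_{i>1}p_i-mp_1)<0$, so it is not optimal. Every solution therefore has error at least $1-1/m$. It loses a factor of at least $m-1$ in $\mathrm{err}$ and $m^{1-\alpha}/6$ in $F_\alpha$, whereas the factor in (2.17) does not depend on $m$.

If $ep=eq=1$, then moving $A_1$ to $-(1-p_1)/p_1$ gives $pA=qB$, and $(0,0)$ becomes a solution.

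The next theorem shows that no other data-independent distribution of positive weights improves our dependence on the dimension.

THEOREM 3.2. **(Optimality of the orders $n^{1-\alpha}$ and $n$)** *For each $0<\delta<1$ there is a constant $C$ with the following property. Let $n\ge C$, $m\ge Cn$ and $k\ge1$, and let $(p,q)$ have any probability distribution on the positive vectors of $R^m\times R^k$. Then there are disjoint sets, represented by fixed integer matrices $A$ and $B$ with entries of absolute value at most $n$, such that*

$$\mathrm{err}^*\le C/n,\qquad F_\alpha^*\le Cn^{\alpha-1}\quad(0<\alpha\le1), \tag{3.1}$$

*while with probability at least $1-\delta$ every solution of (2.1) has $F_\alpha\ge\mathrm{err}\ge1/4$.*

Proof. Put $d=n-1$ and let $\xi_1,\dots,\xi_m$ be independent and uniform on $\{-1,1\}^d$. We use two standard facts.

First, there are absolute constants $c_1,c_2>0$ such that the $d\times s$ matrix with columns $\xi_1,\dots,\xi_s$ has least singular value at least $\sqrt d-c_1\sqrt s-t$, except with probability $2\exp(-c_2t^2)$ (Vershynin[17], Theorem 5.39). Take $t=\sqrt d/4$ and $s=\lfloor c_0d\rfloor$, where $c_0=\min\{1/4,1/(16c_1^2)\}$. The singular value is then at least $\sqrt d/2\geq\sqrt s$. So, except with probability $2\exp(-c_2d/16)$, there is a vector $u$, depending only on $\xi_1,\dots,\xi_s$, with

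$$\xi_iu=1\quad(i\le s),\qquad \|u\|_2\le1. \tag{3.2}$$

Set $u=0$ in the exceptional case.

Second, by the inequality of Vapnik and Chervonenkis[16], the frequencies of all sets $\{\xi\mid\xi h\le0\}$, $h\in R^d$, are within $1/8$ of their probabilities, except with probability at most $4(6m/d)^d\exp(-m/512)$. By symmetry these probabilities are at least $1/2$. Outside the exceptional event, therefore,

$$\#\{i\mid\xi_ih\le0\}\ge3m/8\qquad\text{for all }h\in R^d. \tag{3.3}$$

Let $a=14/\delta$ and $\mu=a/s$. For $C$ large enough, $\mu\le1/16$ and the two exceptional probabilities sum to at most $\delta/2$.

Mark each index $i\le m$ independently with probability $\mu$. The marks, the $\xi_i$ and the weights are mutually independent. Put $B=0$ and

$$A_i=\begin{cases}(-n,\,0),&i\text{ marked},\\(1,\,\xi_i),&i\text{ unmarked}.\end{cases}$$

Condition on $(p,q)$ and renumber the indices so that $p_1\ge\dots\ge p_m$. This does not change the law of the data, and we take $u$ with respect to the new numbering. Let $\tilde p_i=\min\{p_i,p_s\}$ and $P=\sum_i\tilde p_i$, so that $P\ge sp_s$. Consider the conditions

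$$\#\{i\text{ marked}\}\le2\mu m,\qquad \sum_{i\text{ marked}}\tilde p_i\ge\frac{\mu P}2,\qquad \sum_{i>s}p_i(1-\xi_iu)_+<aP. \tag{3.4}$$

By Chebyshev's inequality the first fails with probability at most $1/(\mu m)\le1/a$. The sum in the second has mean $\mu P$ and variance at most $\mu p_sP\le\mu P^2/s$, so that condition fails with probability at most $4/a$. For $i>s$, $\xi_i$ is independent of $u$, and $\mathbf E(1-\xi_iu)_+\le2$. By Markov's inequality the third fails with probability at most $2/a$. Thus (3.2)–(3.4) hold together with probability at least $1-\delta$.

Assume that they hold, and let $(w,\gamma)$, with $w=(w_1,h)$, have error less than $1/4$. The set $\mathcal B$ is then classified correctly, so $\gamma>0$. At least $3m/8-2\mu m\ge m/4$ unmarked indices have $\xi_ih\le0$. All of these would be misclassified if $w_1\le\gamma$. Hence $w_1>\gamma>0$, and every marked point has the positive violation $1+\gamma+nw_1$.

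Replace $w$ by $w+t(-1,u)$ for a small $t>0$. Each marked violation falls by $nt$. An unmarked violation rises by at most $t(1-\xi_iu)_+$, which is zero for $i\le s$. The violations of $\mathcal B$ do not change. By (3.4), the objective changes by at most

$$t\Big(aP-\frac{n\mu P}{2}\Big)=taP\Big(1-\frac n{2s}\Big)<0 .$$

So $(w,\gamma)$ is not a solution.

By Fubini's theorem, some fixed choice of the marks and the $\xi_i$ has at most $2\mu m$ marked indices and makes every solution have error at least $1/4$, with probability at least $1-\delta$ over $(p,q)$. For these data, the pair $w=(2,0)$, $\gamma=1$ has violation $2n+2$ at the marked points and zero elsewhere. Hence $\mathrm{err}^*\le2\mu$ and $F_\alpha^*\le2\mu(2n+2)^\alpha$. This gives (3.1) for $C$ large enough. ∎

REMARK 3.3. Some knowledge of the magnitude of the data is necessary for property (iv). Given any distribution of positive weights, choose $U$ so large that $Up_1>\sum_{i>1}p_i$ with probability at least $1-\delta$. Put $A_1=-U$ in Example 3.1. With that probability every solution has error at least $1-1/m$, although $\mathrm{err}^*\le1/m$.

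## 4 CONCLUSIONS

A change in the cost vector alone strengthens the theorem of Bennett and Mangasarian in two ways. For stable weights of index $0<\alpha<1$ and any two disjoint finite sets, the null solution almost surely does not occur. At any fixed confidence level, every solution is also within a factor $O(n^{1-\alpha})$ of the least value of $F_\alpha$. For bounded integer data and small $\alpha$, it is within a factor $O(n)$ of the least misclassification error. Among positive weights drawn independently of the data, these orders are the best possible.

The results are worst-case statements for exact real weights, and the constants have not been optimized. For small $\alpha$ the weights spread over many orders of magnitude. We have not studied the effect of rounding them or the performance of the program on practical databases.
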